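\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\usepackage{enumerate}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Lt}{\widetilde{\mathcal{L}}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Gaussian Fluctuations on All Mesoscopic Scales\\ for Two Ensembles of Quantum Graphs}
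\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear spectral statistics with Schwartz test functions for the two ensembles of quantum graphs studied by Maltsev and Osman. The first is a random regular graph of fixed degree with i.i.d.\ edge lengths, whose density is bounded and compactly supported in $(0,\infty)$. Its vertex unitaries are attached to the edges in random order and belong to a class of symmetric matrices without back-scattering that includes the symmetric equi-transmitting ones. The second is a complete graph with independent Haar vertex unitaries and bounded lengths whose mean is bounded below. We prove that, at any fixed positive energy and after subtraction of the Weyl term, the statistic is asymptotically Gaussian and its variance converges to the GOE/GUE value whenever the window width $\eta$ satisfies $|E|^{-1}\ll\eta\ll1$, where $|E|$ is the number of edges. The earlier results concerned the variance alone and did not go below $\eta=|E|^{-1/3}$.
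\end{abstract}

\section{Introduction}

A quantum graph describes waves that travel freely along the edges of a metric graph and scatter at its vertices. Since the work of Kottos and Smilansky \cite{KS}, quantum graphs have been a testing ground for the Bohigas--Giannoni--Schmit conjecture \cite{BGS}, according to which the spectrum of a classically chaotic system fluctuates like that of the Gaussian Orthogonal or Unitary Ensemble (GOE, GUE). For large well-connected graphs the conjecture is supported by numerics and by non-rigorous field theory \cite{GA}.

A natural quantity on which to test it is the linear statistic
\begin{align}
\sum_j h\Bigl(\frac{k_j-\lambda}{\eta}\Bigr)
\end{align}
of the eigenvalues $k_j$. The scale $\eta$ is called mesoscopic if it tends to zero while the window contains a diverging number of eigenvalues. For a Poisson process the variance then diverges. For random matrices it converges to a multiple of the squared $H^{1/2}$ seminorm of $h$, and the fluctuations are Gaussian \cite{Sosh,HK}.

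Maltsev and Osman \cite{MO} obtained the random matrix variance for two ensembles of quantum graphs. One is a random regular graph with random lengths and equi-transmitting vertex conditions. The other, introduced by Kottos and Schanz \cite{KSch}, is a complete graph with Haar-distributed vertex conditions. For a graph with $|E|$ edges the mean level spacing is of order $|E|^{-1}$. The results in the revised version of \cite{MO} are effective for $\eta\gg|E|^{-1/4}$; the first version states the range $\eta\gg|E|^{-1/3}$ for the regular graph. Maltsev and Osman predict that both formulas remain true for $\eta\gg|E|^{-1}$.

In this paper we prove that prediction for Schwartz test functions and the models as specified in Section \ref{s:main}, with no power or logarithm lost in the range of $\eta$. We also prove a central limit theorem with a polynomial rate. For the regular graph we remove the assumption that $\lambda$ is large and allow more general vertex conditions without back-scattering. As in the revised version of \cite{MO}, the random Weyl term has to be subtracted, and we use the convention that the edges at each vertex are labelled in random order. For the complete graph we remove the convergence assumption on the lengths.

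There are related results for other models of chaos. For random hyperbolic surfaces, the GOE variance \cite{Rud} and a central limit theorem \cite{RW} hold when the genus is sent to infinity before the window shrinks. For the adjacency matrix of a random regular graph of fixed degree, bulk universality was recently proved in \cite{HHW,OAI}. This does not directly give mesoscopic fluctuations, for which Lee \cite{Lee} has a central limit theorem when $(\log|E|)^{-1}\ll\eta\ll1$.

The proofs in \cite{MO} count pairs of closed walks and rely on most walks being simple, which is no longer true at small $\eta$. We instead cut the edges open and reconnect them step by step. Each step multiplies the secular determinant by a factor that can be read off from the scattering matrix of the partly connected graph. The logarithms of these factors are close to martingale differences, and unitarity gives a \emph{linear} equation for their covariance. Several ingredients are borrowed. Product decompositions and martingale limit theorems were used for the circular ensembles by Bourgade--Hughes--Nikeghbali--Yor \cite{BHNY} and Killip \cite{Killip}. The composition rule for scattering matrices of graphs is classical \cite{KoS}. For the regular graph we also use the differential equation method \cite{Wormald} and a form of Wegner's spectral averaging \cite{Wegner}.

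Section \ref{s:main} defines the models and states the results. Section \ref{s:trace} recasts the trace formula in terms of scattering matrices and reduces both theorems to one proposition. The proofs are completed in Sections \ref{s:proof1} and \ref{s:proof2}, and Section \ref{s:remarks} discusses the hypotheses.

\section{Main Results}\label{s:main}

Let $G=(V,E)$ be a graph with edge lengths $l_{uv}=l_{vu}>0$ and total length $L$. Suppose that each vertex $v$ carries a unitary matrix $U^{(v)}$ whose rows and columns are labelled by the neighbours of $v$. Define a matrix indexed by directed edges by
\begin{align}
U_{(u,v),(v',u')}(k)=\delta_{vv'}U^{(v)}_{uu'}e^{ikl_{uv}}.
\end{align}

\begin{definition}
The \textbf{eigenvalues} $(k_j)_{j\in\mathbb{Z}}$ of the quantum graph $(G,l,U)$ are the real solutions of $\det(1-U(k))=0$, repeated according to $\dim\ker(1-U(k))$.
\end{definition}

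Throughout, $0<l_-<l_+<\infty$ are fixed.

\begin{definition}[Model 1]
Fix $d\geq3$, $c_0\in(0,1)$ and a probability measure $\mu$ on $[l_-,l_+]$ with bounded density. Let $G$ be a uniformly random simple $d$-regular graph on $N$ vertices, with independent edge lengths of law $\mu$. Let $U^{(v)}\in\mathrm{U}(d)$ be deterministic symmetric matrices with zero diagonal such that
\begin{align}\label{eq:c0}
\frac1{Nd}\sum_{v}\sum_{i,j=1}^d|U^{(v)}_{ij}|^4\leq1-c_0.
\end{align}
The neighbours of each vertex are matched with $1,\dots,d$ in an independent, uniformly random order.
\end{definition}

The symmetric equi-transmitting matrices of \cite{HSW}, used in \cite{MO}, have $|U_{ij}|^2=(1-\delta_{ij})/(d-1)$. For them the left side of \eqref{eq:c0} is $1/(d-1)$.

\begin{definition}[Model 2]
Let $G$ be the complete graph on $N+1$ vertices, with deterministic lengths in $(0,l_+]$ whose average is at least $l_-$. Let the $U^{(v)}$ be independent and Haar-distributed in $\mathrm{U}(N)$.
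\end{definition}

Fix a real Schwartz function $h\neq0$ and put $\hat h(t)=\frac1{2\pi}\int h(x)e^{itx}\diff x$. The linear statistic, and its difference from the Weyl term, are
\begin{align}
\mc L=\sum_{j\in\mathbb Z}h\Bigl(\frac{k_j-\lambda}{\eta}\Bigr),\qquad \Lt=\mc L-2\eta L\hat h(0).
\end{align}
The GOE ($\beta=1$) and GUE ($\beta=2$) variances, and our small parameter, are
\begin{align}
\mc V_\beta=\frac4\beta\int_0^\infty t|\hat h(t)|^2\diff t,\qquad \theta=\eta+\frac1{|E|\eta}.
\end{align}
We write $d_K$ for the Kolmogorov distance, that is, the supremum distance between distribution functions.

\begin{theorem}\label{thm1}
Consider Model 1 and let $\lambda_0>0$. There are $C,c>0$, depending only on $h,\lambda_0,d,c_0,\mu$, such that for all $\lambda\geq\lambda_0$ and $0<\eta\leq1$,
\begin{align}\label{eq:thm1}
|\E\Lt|+|\Var\Lt-\mc V_1|+d_K\bigl(\Lt,\mc N(0,\mc V_1)\bigr)\leq C\theta^c.
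\end{align}
If the Weyl term is not subtracted, then
\begin{align}\label{eq:unshifted}
\Var\mc L=\bigl(1+O(\theta^c)\bigr)\bigl(\mc V_1+2dN\eta^2\hat h(0)^2\Var\mu\bigr).
\end{align}
\end{theorem}

\begin{theorem}\label{thm2}
Consider Model 2. There are $C,c>0$, depending only on $h,l_-,l_+$, such that for all $\lambda\in\R$ and $0<\eta\leq1$,
\begin{align}\label{eq:thm2}
|\E\Lt|+|\Var\mc L-\mc V_2|+d_K\bigl(\Lt,\mc N(0,\mc V_2)\bigr)\leq C\theta^c.
\end{align}
\end{theorem}

The errors tend to zero as soon as $\eta\to0$ and $|E|\eta\to\infty$, however slowly. This means $N^{-1}\ll\eta\ll1$ in Model 1 and $N^{-2}\ll\eta\ll1$ in Model 2. Within this range, \eqref{eq:unshifted} shows that the variance of $\mc L$ itself converges to $\mc V_1$ exactly when $\hat h(0)=0$ or $\eta\ll N^{-1/2}$.

\section{Trace Formula and Scattering Matrices}\label{s:trace}

Constants $C,c>0$ may change from line to line. For a random variable, $\|\cdot\|_2$ is the $L^2(\PP)$ norm. For a matrix, $\|\cdot\|$ and $\|\cdot\|_\HS$ are the operator and Hilbert--Schmidt norms. Put $M=2|E|$. Let $\bar l$ be the mean of $\mu$ in Model 1 and the average length in Model 2, and let $\beta$ be the number of the model.

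In both models we can write $U(z)^T=\Sigma W(z)$. Here $\Sigma$ is a unitary matrix built from the $U^{(v)}$, and $W(z)$ is a permutation matrix times the diagonal matrix with entries $w_e=e^{izl_e}$. We call the $M$ indices \emph{channels}; they are specified in Sections \ref{s:proof1} and \ref{s:proof2}.

\subsection{The trace formula}

Write $\eta_z=\Im z>0$. For an analytic function $f$ on the upper half-plane let $\D f(z)=\eta_z\partial_zf(z)$. Let $\oint$ denote the average over the circle with centre $z$ and radius $\eta_z/2$. Computing the first Fourier coefficient of $\Im f$ on this circle gives
\begin{align}\label{eq:cauchy}
|\D f|\leq4\oint|\Im f|.
\end{align}
Set $\Phi(z)=\tr\log(1-\Sigma W(z))$ and $X=\D\Phi$. Since $|\Im\Phi|\leq\pi M/2$, we have $|X|\leq CM$.

\begin{lemma}\label{lem:trace}
For each $n\geq3$ there is a function $g$ on the strip $0<\Im\zeta\leq1$, depending only on $h$ and $n$, such that $|g(\zeta)|\leq C_n(\Im\zeta)^n(1+|\zeta|)^{-n}$ and
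\begin{align}\label{eq:trace}
\int g(\zeta)e^{it\zeta}\diff^2\zeta=\hat h(t)\quad(t\geq0),\qquad
\Lt=2\Re\int\frac{ig(\zeta)}{\Im\zeta}X(\lambda+\eta\zeta)\diff^2\zeta.
\end{align}
\end{lemma}

\begin{proof}
For real $k$ the eigenphases of $\Sigma W(k)$ are strictly increasing, and their derivatives add up to $2L$. The function $\arg(1-e^{i\vartheta})$ has slope $1/2$ and jumps by $-\pi$ on $2\pi\mathbb Z$. This gives the trace formula \cite{KS,BE} in the distributional form
\[
\sum_j\delta_{k_j}=\frac L\pi+\frac1\pi\lim_{\varepsilon\downarrow0}\Re\bigl(i\partial_k\Phi(k+i\varepsilon)\bigr).
\]
We now use the Helffer--Sj\"ostrand extension $\tilde h(x+iy)=\varphi(y)\sum_{j\leq n}h^{(j)}(x)(iy)^j/j!$, where $\varphi$ is smooth, equals $1$ near $0$ and vanishes for $y\geq1$. Put $g=\frac i\pi\bar\partial\tilde h$. By Stokes' theorem, $\int gf=\frac1{2\pi}\int_\R hf$ for every $f$ that is analytic and bounded near the closed strip. Apply this to $e^{it\zeta}$ and to $(\partial\Phi)(\lambda+\eta\zeta+i\varepsilon)$, and let $\varepsilon\downarrow0$ by dominated convergence.
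\end{proof}

\subsection{Cutting and reconnecting}

Let $\mc C$ be a set of channels that is invariant under the permutation in $W$, and let $\mc I$ be its complement. We regard the channels in $\mc C$ as cut open, and define
\begin{align}
\psi=(1-\Sigma_{\mc{II}}W_{\mc I})^{-1}\Sigma_{\mc{IC}},\qquad
S=\Sigma_{\mc{CC}}+\Sigma_{\mc{CI}}W_{\mc I}\psi,\qquad
\Phi_{\mc C}=\tr\log(1-\Sigma_{\mc{II}}W_{\mc I}).
\end{align}
Thus $S$ is the scattering matrix of the open graph, and the row $\psi_e$ lists the amplitudes in channel $e$. A prime on a function of $z$ will always mean evaluation at a second point $z'$. The definitions say that
\begin{align}\label{eq:wave}
\Sigma\begin{pmatrix}1\\W_{\mc I}\psi\end{pmatrix}=\begin{pmatrix}S\\\psi\end{pmatrix}.
\end{align}
Since $\Sigma$ is unitary, $1-S'^*S=\psi'^*(1-W_{\mc I}'^*W_{\mc I})\psi$. Hence $\|S\|\leq1$, and we have the Ward identity
\begin{align}\label{eq:ward}
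|\mc C|-\tr SS'^*=\sum_{e\notin\mc C}(1-w_e\bar w_e')\,\psi_e\psi_e'^*.
\end{align}

Now split $\mc C=\mc C^-\sqcup\mc E$ into invariant sets and reconnect $\mc E$. Put $T=S_{\mc{EE}}W_{\mc E}$ and $F=S_{\mc E\mc C^-}$. By the Schur complement formula, the amplitudes on $\mc E$, the scattering matrix and the determinant of the new graph are
\begin{align}\label{eq:close}
\psi_{\mc E}=(1-T)^{-1}F,\qquad S^-=S_{\mc C^-\mc C^-}+S_{\mc C^-\mc E}W_{\mc E}\psi_{\mc E},\qquad
\Phi_{\mc C^-}=\Phi_{\mc C}+\tr\log(1-T).
\end{align}
The branches agree because all three logarithms vanish as $\eta_z\to\infty$. If $S^-$ is extended by zeros, then $S^--S$ has rank at most $3|\mc E|$ and norm at most $2$. Also $TT^*+FF^*\leq1$, which by telescoping implies
\begin{align}\label{eq:telescope}
\sum_{n\geq0}T^nFF^*(T^*)^n\leq1.
\end{align}

For $0<\eta_z,\eta_{z'}\leq2$ and $m>0$ we use the notation
\begin{align}
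p=\frac mM,\qquad\tau=z-\bar z',\qquad\nu=\frac{|\tau|}{\min(\eta_z,\eta_{z'})},\qquad D_*=-iM\bar l\tau,\qquad\rho_*=\frac m{m+D_*}.
\end{align}
The function $\rho_*$ will approximate $m^{-1}\tr SS'^*$ when about $m$ channels are open. As $\Re D_*>0$, we have $|m+D_*|\geq\max(m,|D_*|)$, so that
\begin{align}\label{eq:rhostar}
|\rho_*|\leq1,\qquad|\tau\rho_*|\leq Cp.
\end{align}
Suppose that $\Re D\geq0$, $|m+D|\geq cM\Im\tau$ and $D=D_*+O(m|\tau|+M|\tau|^2)$. Then $|D-D_*|\leq C|\tau||m+D_*|$, and therefore
\begin{align}\label{eq:D}
\frac m{m+D}=\rho_*+O(\nu p).
\end{align}

\subsection{Reduction to a martingale}

For each model we will construct random sets $\mc C_m$ that decrease from the set of all channels to the empty set. The index $m$ runs through a deterministic decreasing sequence of integers that starts in $[M,2M]$ and ends at $0$. The index following $m$ is $m^-$, and
\[
\delta_m:=(m-m^-)/m\leq Cm^{-1/2}.
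\]
The function $X_m=\D\Phi_{\mc C_m}$ will be adapted to a filtration $\mc F_m$, which grows as $m$ decreases. We write $\E_m=\E[\,\cdot\mid\mc F_m]$ and $\xi_m=X_{m^-}-X_m$. Until the last step of Section \ref{s:proof1}, the graph in Model 1 is sampled from the configuration model.

\begin{proposition}\label{prop}
In both models there are $\mc F_{m^-}$-measurable functions $Y_m(z)$ with $\E_mY_m=0$ and the following properties. Let $0<\eta_z,\eta_{z'}\leq1$ and $|z-z'|\leq|z|/4$. Put $\kappa=\min(1,|z|)/8$ and $\epsilon_m=p^{c\kappa^2}+m^{-c}$, and write $a\lesssim b$ for $|a|\leq C\kappa^{-C}b$. Then for $m>0$:
\begin{enumerate}[(a)]
\item $\|X_m\|_2\lesssim\eta_z^c+m^{-c}$ if $p\geq\eta_z^{3/4}$;
\item $\|\E_m\xi_m\|_2+\E|\xi_m-Y_m|^2+\E|Y_m|^4\lesssim\delta_m\epsilon_m$;
\item $\bigl\|\E_mY_m\overline{Y_m'}-\frac2\beta\delta_m\Gamma_m\bigr\|_2+\|\E_mY_mY_m'\|_2\lesssim\nu\delta_m\epsilon_m$, where
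\[
\Gamma_m=\eta_z\eta_{z'}\partial_z\partial_{\bar z'}\rho_*=\frac{2m\eta_z\eta_{z'}M^2\bar l^2}{(m+D_*)^3};
\]
\item $\|\xi_m\|_2\lesssim m^2(M\eta_z)^{-c}$.
\end{enumerate}
\end{proposition}

Parts (a) and (d) dispose of the first and last steps. The variance comes from the steps with $m$ of order $M\eta$.

\begin{lemma}\label{lem:reduction}
Assume Proposition \ref{prop} and let $\lambda\geq\lambda_0$. Then $\|\Lt\|_2\leq C$. If $\theta$ is small enough, there are an index $m_1\leq CM\eta^{3/4}$ and real martingale differences $(Z_m)_{m\leq m_1}$ such that, with $Z=\sum Z_m$,
\begin{align}\label{eq:reduction}
\|\Lt-Z\|_2+\Bigl\|\sum\E_mZ_m^2-\mc V_\beta\Bigr\|_2+\sum\E Z_m^4\leq C\theta^c.
\end{align}
\end{lemma}

\begin{proof}
By (b) and the orthogonality of martingale differences, over any range of indices,
\begin{align}\label{eq:xiY}
\Bigl\|\sum(\xi_m-Y_m)\Bigr\|_2\lesssim\sum\delta_m\epsilon_m+\Bigl(\sum\delta_m\epsilon_m\Bigr)^{1/2}.
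\end{align}
The full sum $\sum\delta_m\epsilon_m$ is $\lesssim1$. Moreover $|\Gamma_m|\leq Cm|D_*|^2/(m+|D_*|)^3$, so $\sum\delta_m|\Gamma_m|\leq C$. Use (a) at the smallest index with $p\geq\eta_z^{3/4}$, and \eqref{eq:xiY} and (c) with $z'=z$ for the remaining steps. This gives $\|X(z)\|_2\leq C\kappa^{-C}$ whenever $0<\eta_z\leq1$.

For $z=\lambda+\eta\zeta$ we have $\kappa^{-1}\leq C(1+|\zeta|)/\Im\zeta$. Indeed, either $\eta|\zeta|\leq\lambda_0/2$ and $|z|\geq\lambda_0/2$, or $|z|\geq\eta\Im\zeta\geq\lambda_0\Im\zeta/(2|\zeta|)$. Taking $n$ large in Lemma \ref{lem:trace}, we get $\|\Lt\|_2\leq C$. We also find that restricting the integral for $\Lt$ to
\[
\Omega=\{\zeta:|\zeta|\leq K,\ K^{-1}\leq\Im\zeta\leq1\}
\]
changes it by $O(1/K)$ in $L^2$.

Take $K=\theta^{-c_1}$ and $m_0=\theta^{-c_2}$, with $c_1,c_2>0$ small, and let $m_1$ be the smallest index with $p\geq\eta^{3/4}$. For $z,z'\in\lambda+\eta\Omega$ the proposition applies with $\kappa\geq c$ and $\nu\leq2K^2$. By (a), $\|X_{m_1}\|_2\leq C\theta^c$. By (d), the steps with $m\leq m_0$ contribute at most $Cm_0^3(K\theta)^c$. Finally $\sum_{m_0<m\leq m_1}\delta_m\epsilon_m\leq C(\eta^c+m_0^{-c})$. After fixing $c_2$ small enough, we conclude that
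\[
\Bigl\|X(z)-\sum_{m_0<m\leq m_1}Y_m(z)\Bigr\|_2\leq CK^C\theta^c,
\]
with exponents independent of $c_1$. Comparison with an integral gives
\[
\sum_{m_0<m\leq m_1}\delta_m\Gamma_m=-\frac{\eta_z\eta_{z'}}{\tau^2}+O\Bigl(m_0^{-1/2}+\frac{m_0}{|D_*|}+\frac{|D_*|^2}{m_1^2}\Bigr).
\]
The error is $O(K^C\theta^c)$, since $cM\eta/K\leq|D_*|\leq CKM\eta$. Define
\[
Z_m=2\Re\int_\Omega\frac{ig(\zeta)}{\Im\zeta}Y_m(\lambda+\eta\zeta)\diff^2\zeta\quad(m_0<m\leq m_1),\qquad Z_m=0\quad(m\leq m_0).
\]
By (c), up to an $L^2$ error $O(K^C\theta^c+1/K)$, the sum $\sum\E_mZ_m^2$ equals
\[
\frac4\beta\iint\frac{-g(\zeta)\overline{g(\zeta')}}{(\zeta-\bar\zeta')^2}\diff^2\zeta\diff^2\zeta'=\frac4\beta\int_0^\infty t\,\Bigl|\int g(\zeta)e^{it\zeta}\diff^2\zeta\Bigr|^2\diff t=\mc V_\beta.
\]
By (b), $\sum\E Z_m^4\leq C\theta^c$. It remains to take $c_1$ small.
\end{proof}

We combine this with two standard inequalities for a sum $Z$ of real martingale differences, those of Haeusler \cite{Haeusler} and Rosenthal \cite[Theorem 2.12]{HH}:
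\begin{align}
d_K\bigl(Z,\mc N(0,\mc V)\bigr)&\leq C_{\mc V}\Bigl(\sum\E Z_m^4+\Bigl\|\sum\E_mZ_m^2-\mc V\Bigr\|_2^2\Bigr)^{1/5}\qquad(\mc V>0),\label{eq:haeusler}\\
\E Z^4&\leq C\Bigl(\sum\E Z_m^4+\Bigl\|\sum\E_mZ_m^2\Bigr\|_2^2\Bigr).\label{eq:rosenthal}
\end{align}
By Chebyshev's inequality, a perturbation of size $\varepsilon$ in $L^2$ changes the Kolmogorov distance to a fixed Gaussian by $O(\varepsilon^{2/3})$. Since $\E Z=0$ and $\E Z^2=\E\sum\E_mZ_m^2$, Proposition \ref{prop} therefore implies
\begin{align}\label{eq:conclusion}
|\E\Lt|+|\Var\Lt-\mc V_\beta|+d_K\bigl(\Lt,\mc N(0,\mc V_\beta)\bigr)\leq C\theta^c.
\end{align}
When $\theta$ is not small, this follows from $\|\Lt\|_2\leq C$.

\section{Proof of Theorem \ref{thm1}}\label{s:proof1}

The main task is to show that reconnecting edges creates almost no back-scattering and spreads out the entries of $S$. We do this by following a few statistics of $S$ through the process. The Ward identity then determines the covariance.

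The channels are the $M=Nd$ half-edges, $\Sigma=\bigoplus_vU^{(v)}$, and $W$ exchanges the two halves of each edge. In the configuration model \cite{Bollobas} the half-edges are paired uniformly at random. For $m=M,M-2,\dots,2$, let $\mc C_m$ be the set of $m$ half-edges that are still unpaired. We choose distinct $x,y\in\mc C_m$ uniformly and join them by an edge with an independent length $l\sim\mu$. Thus $\mc E=\{x,y\}$, $w=e^{izl}$ and $\delta_m=2/m$. Let $\mc F_m$ be generated by the earlier steps. The scattering matrix $S=S_m$ is symmetric and $\mc F_m$-measurable.

In the lemmas below $\kappa\in(0,1]$ is fixed, $0<\eta_z,\eta_{z'}\leq2$, and $|z|,|z'|,|z+z'|\geq\kappa$. This covers all points on the circles in \eqref{eq:cauchy} around the two points of Proposition \ref{prop}. Passing to these circles changes $\nu$ by at most a constant factor. We write $\E_l$ for the average over $l$ alone.

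\begin{lemma}\label{lem:length}
With $\gamma=c\kappa^2\leq1$, the numbers $|\E w|$, $|\E w^2|$ and $|\E ww'|$ are at most $1-\gamma$. Moreover $\E_l\|\psi_{\mc E}\|_\HS^2\lesssim1$, and $\E_l|1-wu|^{-1}\lesssim\log(4/\eta_z)$ for $|u|\leq1$.
\end{lemma}

\begin{proof}
If $\eta_z\geq\kappa/2$, then $|w|\leq1-c\kappa$, and the bound on $\E w$ and the last two claims are immediate. Otherwise $|\Re z|\geq\kappa/2$, so $\arg w$ has density at most $C/\kappa$ on the circle. This gives $|\E w|\leq1-c\kappa^2$. It also gives the last claim, because $|1-wu|\geq c(\eta_z+|\arg(wu)|)$. Write $T=wT_0$. Then \eqref{eq:telescope} holds for $T_0$, so $\zeta\mapsto(1-\zeta T_0)^{-1}F$ has squared norm at most $2$ in the Hardy space $H^2$ of the disc. The Hardy--Littlewood inequality $\int\sup_{r<1}|f(re^{i\vartheta})|^2\diff\vartheta\leq C\|f\|_{H^2}^2$ now bounds $\E_l\|\psi_{\mc E}\|^2_\HS$. The bounds on $\E w^2$ and $\E ww'$ follow on replacing $z$ by $2z$ and $z+z'$.
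\end{proof}

We follow the quantities
\begin{gather*}
t=\tr S,\qquad\Delta=\sum_a|S_{aa}|^2,\qquad I=\frac1m\sum_{a,b}|S_{ab}|^4,\\
s=\frac1m\sum_{a,b}S_{ab},\qquad\sigma=\frac1m\tr SS',\qquad\rho=\frac1m\tr SS'^*.
\end{gather*}
The last four have modulus at most $1$. Initially $t=\Delta=0$ and $I\leq1-c_0$. We write $\dd f=f_{m-2}-f_m$ and $\omega=\sqrt{(1+\Delta)/m}$.

\begin{lemma}\label{lem:step}
For $m\geq4$ we have $|\dd t|+|\dd\Delta|\leq C$ and $|\dd I|+|\dd\sigma|+|\dd\rho|\leq C/m$. Moreover,
\begin{align}
\E_m\dd I&\leq\tfrac2m\bigl(-I+I^2+C\omega\bigr),\label{eq:dI}\\
\E_m\dd|\sigma|^2&\leq\tfrac2m\bigl(-2\gamma|\sigma|^2+C(\omega+\omega')\bigr),\label{eq:dsigma}\\
\E_m\dd|s|^2&\leq\tfrac2m\bigl(-2\gamma|s|^2+C(\omega+I+\Delta^2/m)\bigr).\label{eq:ds}
\end{align}
If $\Delta,|t|\leq m^{1/4}$, then also $\E_m(|\dd\Delta|^2+|\dd t|^2)\leq C(1+\Delta)/m$ and
\begin{align}
\E_m\dd\Delta&\leq\tfrac2m\bigl(-\Delta+CI\Delta+C\sqrt{1+\Delta}\bigr),\label{eq:dDelta}\\
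\E_m\dd t&=\tfrac2m\bigl(-(1-\sigma(z,z)\E w^2)\,t+O(\sqrt{1+\Delta})\bigr).\label{eq:dt}
\end{align}
\end{lemma}

\begin{proof}
For an $\mc F_m$-measurable matrix $A$ with $\|A\|\leq1$ and $\mc F_m$-measurable vectors $f,g$, we have
\begin{align}\label{eq:averages}
\E_m|A_{xy}|^2\leq\frac2m,\qquad|\E_mA_{xy}|\leq\frac4m,\qquad\E_mf_xg_y=\frac{\sum f_a\sum g_a-\sum f_ag_a}{m(m-1)}.
\end{align}
Put $\alpha=\|S_{\mc{EE}}\|$ and $q=|S_{xy}|+|S_{xx}S_{yy}|\leq2\alpha$. Then $\E_m\alpha^2\leq C\omega^2$ and $\E_mq^2\leq C(1/m+\Delta^2/m^2)$. Let $\bx,\by$ be columns $x,y$ of $S$, and let $\Pi$ be the projection that sets coordinates $x,y$ to zero. By \eqref{eq:close},
\begin{align}\label{eq:R}
S^-=\Pi\bigl(S+(\bx\ \by)R(\bx\ \by)^T\bigr)\Pi,\qquad
R=\frac1Q\begin{pmatrix}w^2S_{yy}&w(1-wS_{xy})\\w(1-wS_{xy})&w^2S_{xx}\end{pmatrix},
\end{align}
where $Q=\det(1-T)=(1-wS_{xy})^2-w^2S_{xx}S_{yy}$. If $q\leq1/4$, then $|Q|\geq1/2$ and
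\begin{align}\label{eq:Rapprox}
R_{xx}=w^2S_{yy}(1+O(q)),\qquad R_{yy}=w^2S_{xx}(1+O(q)),\qquad R_{xy}=w(1+O(q)).
\end{align}

On sets of matrices of bounded operator norm, $t,\Delta,m\sigma,m\rho$ and $mI$ are Lipschitz in the trace norm. For $mI$ this holds because the matrix $A_{ab}=|S_{ab}|^2\bar S_{ab}$ has $\|A\|\leq\|S\|^3$ by Schur's test. As $S^--S$ has bounded rank and norm, the deterministic bounds follow.

\emph{The quantities $I$ and $\sigma$.} Let $H=w(\bx\by^T+\by\bx^T)$. Then $S^-=\Pi S\Pi+H$ up to an error of trace norm $O(\alpha)$. This follows from \eqref{eq:Rapprox} if $\alpha\leq1/8$, and is trivial otherwise. We apply
\[
|u+v|^4\leq|u|^4+4\Re(|u|^2\bar uv)+|v|^4+C(|u|^2|v|^2+|u||v|^3)
\]
to the entries of $\Pi S\Pi$ and $H$, and use Cauchy--Schwarz on the last term. With $A$ as above,
\begin{align*}
\dd(mI)\leq{}&-2\|\bx\|_{\ell^4}^4-2\|\by\|_{\ell^4}^4+2\|\bx\|_{\ell^4}^4\|\by\|_{\ell^4}^4\\
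&+C\Bigl[\alpha+|(SAS)_{xy}|+\sum_a|S_{ax}|^3|S_{ay}|+\Bigl(\sum_{a,b}|S_{ab}S_{ax}S_{by}|^2\Bigr)^{1/2}\Bigr].
\end{align*}
By \eqref{eq:averages}, the bracket has conditional mean $O(\omega)$. Hence $\E_m\dd(mI)\leq-4I+2I^2+C\omega$. Since $\dd I=(2I+\dd(mI))/(m-2)$, this gives \eqref{eq:dI}. Similarly,
\begin{align*}
\dd(m\sigma)={}&-2(SS')_{xx}-2(SS')_{yy}+2ww'(SS')_{xx}(SS')_{yy}\\
&+O\bigl(\alpha+\alpha'+|(SS')_{xy}|+|(SS'S)_{xy}|+|(S'SS')_{xy}|\bigr).
\end{align*}
Thus $\E_m\dd\sigma=\frac2m(-\sigma+\sigma^2\E ww'+O(\omega+\omega'))$. Now \eqref{eq:dsigma} follows from Lemma \ref{lem:length} and $|\sigma|\leq1$.

\emph{The quantity $s$.} The event $q>1/4$ has conditional probability at most $C(I/m+\Delta^2/m^2)$, and $\dd|s|^2\leq1$ on it. Let $v_a=\sum_bS_{ab}$ and $g_a=1+|v_a|$, so that $\sum g_a^2\leq4m$. On $q\leq1/4$,
\[
\dd(ms)=-2v_x-2v_y+2wv_xv_y+O\bigl(\alpha g_xg_y+|S_{yy}|g_x^2+|S_{xx}|g_y^2\bigr).
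\]
We use \eqref{eq:averages}, Cauchy--Schwarz, $1_{q>1/4}\leq8\alpha$ and $g_x^4\leq4mg_x^2$ to get
\[
\E_m[\dd(ms)1_{q\leq1/4}]=-4s+2s^2\E w+O(\omega),\qquad\E_m[|\dd(ms)|^21_{q\leq1/4}]\leq C(1+\Delta).
\]
These bounds imply \eqref{eq:ds}.

\emph{The quantities $\Delta$ and $t$.} Assume $\Delta,|t|\leq m^{1/4}$, so that $\E_mq^2\leq C/m$. For $a\notin\mc E$ let $r_a=S^-_{aa}-S_{aa}$; the trace norm bound gives $\sum|r_a|\leq C$. For $\mc F_m$-measurable numbers $|f_a|\leq1$, put $B=S\operatorname{diag}(f)S$. Then
\[
\sum_{a\notin\mc E}f_ar_a=w^2(S_{yy}B_{xx}+S_{xx}B_{yy})+2wB_{xy}+O\bigl(q(q+|S_{xx}|+|S_{yy}|+|B_{xy}|)\bigr).
\]
This follows from \eqref{eq:R} and \eqref{eq:Rapprox} if $q\leq1/4$, and is trivial otherwise. Therefore
\begin{align}\label{eq:weighted}
\E_m\sum f_ar_a=\frac{2t\tr B}{m^2}\E w^2+O\Bigl(\frac{\sqrt{1+\Delta}}m\Bigr),\qquad\E_m\Bigl|\sum f_ar_a\Bigr|^2\leq\frac{C(1+\Delta)}m.
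\end{align}
Since $\dd t=-S_{xx}-S_{yy}+\sum r_a$, the choice $f_a=1$ proves the claims about $t$. Next,
\[
\dd\Delta=-|S_{xx}|^2-|S_{yy}|^2+2\Re\sum\bar S_{aa}r_a+\sum|r_a|^2.
\]
For $f_a=\bar S_{aa}$ we have $|\tr B|\leq\sqrt{m\Delta}$, so the main term in \eqref{eq:weighted} is absorbed by the error. Finally,
\[
\sum|r_a|^2\leq C\Bigl(|S_{yy}|^2\|\bx\|_{\ell^4}^4+|S_{xx}|^2\|\by\|_{\ell^4}^4+\sum_a|S_{ax}S_{ay}|^2+q^2\Bigr).
\]
This is bounded and has conditional mean at most $C(1+I\Delta)/m$. The claims about $\Delta$ follow.
\end{proof}

\begin{lemma}\label{lem:flow}
For each fixed $n$ we have $\E(\Delta^n+|t|^n)\lesssim1$. Moreover $\E(I+|s|^2+|\sigma|^2)\lesssim\epsilon_m$.
\end{lemma}

\begin{proof}
For bounded $m$ there is nothing to prove, so we consider only indices larger than a suitable constant. Let $a=c_0/4$. Let $\mc A_m$ be the event that, at every index $j\geq m$,
\begin{align}\label{eq:good}
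\Delta_j\leq j^{1/4},\qquad|t_j|\leq j^{1/4},\qquad I_j\leq(1-c_0)(j/M)^a+j^{-1/4}.
\end{align}
The event $\mc A_M$ always holds. On $\mc A_m$ we have $I\leq1-c_0/2$, so \eqref{eq:dI} gives
\[
\E_mI_{m-2}\leq(1-c_0/m)I_m+Cm^{-11/8}\leq(1-2/m)^aI_m+Cm^{-11/8}.
\]
Consider the process $p^{-a}I_m$, stopped when \eqref{eq:good} first fails. Its increments are $O(p^{-a}/m)$, and its drift accumulated by index $m$ is at most $Cp^{-a}m^{-3/8}$. By Azuma's inequality, the probability that $\mc A_{m+2}$ holds and the third bound fails at $m$ is at most $e^{-c\sqrt m}$.

For $n\geq2$, Taylor's formula, Lemma \ref{lem:step} and Young's inequality give, on $\mc A_m$,
\begin{align*}
\E_m\dd(\Delta^n)&\leq\tfrac2m\bigl((-n+CI)\Delta^n+C(1+\Delta)^{n-1/2}\bigr)\leq\tfrac2m\bigl((-1+CI)\Delta^n+C\bigr),\\
\E_m\dd(|t|^{2n})&\leq\tfrac2m\bigl(-2n\gamma|t|^{2n}+C(1+|t|)^{2n-1}(1+\Delta)\bigr)\leq\tfrac2m\bigl(-\gamma|t|^{2n}+C\gamma^{-2n}(1+\Delta)^{2n}\bigr).
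\end{align*}
In the first line we replace $I$ by its bound in \eqref{eq:good}, noting that $\sum_m(p^a+m^{-1/4})/m\leq C$. Iteration gives $\E[\Delta_m^n1_{\mc A_{m+2}}]\leq C$ for every $n$. Inserting this in the second line and iterating gives $\E[|t_m|^{2n}1_{\mc A_{m+2}}]\leq C\gamma^{-2n-1}$. By Markov's inequality, $\PP(\mc A_{m+2}\setminus\mc A_m)\lesssim m^{-n}$ for every $n$. Summing over the indices, $\PP(\mc A_m^c)\lesssim m^{-n}$ for every $n$. As $\Delta,|t|\leq m$ and $I\leq1$, we obtain the moment bounds and $\E I\lesssim p^a+m^{-1/4}$.

Let $u_m=\E(|s_m|^2+|\sigma_m|^2)$. By \eqref{eq:dsigma}, \eqref{eq:ds} and the bounds just proved,
\[
u_{m-2}\leq(1-2\gamma/m)u_m+C\kappa^{-C}(p^a+m^{-1/4})/m.
\]
Since $u_M\leq2$, iteration gives $u_m\lesssim p^{a\gamma/2}+m^{-1/4}$.
\end{proof}

The $(M-m)/2$ edges present at index $m$, together with their lengths, are exchangeable. In expectation, a sum over them can therefore be replaced by $(M-m)/2$ times the term of the last edge, the one added in the step from $m+2$ to $m$. We use this three times.

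\begin{lemma}\label{lem:rho1}
We have $\|\rho-\rho_*\|_2\lesssim\nu(p+m^{-1/4})$.
\end{lemma}

\begin{proof}
We may assume $m<M$. Let $D=(M-m)(1-\E w\bar w')$, which satisfies the hypotheses of \eqref{eq:D}. Let $f$ be the complex conjugate of $\rho_m-m/(m+D)$, so $|f|\leq2$. By \eqref{eq:ward} and exchangeability,
\begin{align}\label{eq:cavity}
m\,\E[(1-\rho_m)f]=\frac{M-m}2\,\E\bigl[(1-w\bar w')\tr(\psi_{\mc E}\psi_{\mc E}'^*)f\bigr],
\end{align}
where $\mc E=\{x,y\}$ is the last edge. With $S=S_{m+2}$ we have
\[
\E_l\bigl|\tr\psi_{\mc E}\psi_{\mc E}'^*-(SS'^*)_{xx}-(SS'^*)_{yy}\bigr|\lesssim\alpha+\alpha'.
\]
This follows from \eqref{eq:close} if $\alpha,\alpha'\leq1/2$, and from Lemma \ref{lem:length} otherwise. By Lemma \ref{lem:flow}, $\E(\alpha+\alpha')\lesssim m^{-1/2}$. Replacing $\rho_m$ by $\rho_{m+2}$ changes $f$ by $O(1/m)$ and makes it $\mc F_{m+2}$-measurable. We can then average over $x,y,l$ and undo the replacement. The right side of \eqref{eq:cavity} becomes $D\,\E[\rho_mf]$ with an error $\lesssim M|\tau|m^{-1/2}$. Rearranging,
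\[
|m+D|\,\E|f|^2\lesssim M|\tau|m^{-1/2}.
\]
Thus $\E|f|^2\lesssim\nu m^{-1/2}$, and \eqref{eq:D} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop} for Model 1]
By \eqref{eq:close}, $\xi_m=\D\log Q$. Since $|\Im\log Q|\leq\pi$, the following bounds hold for all values of $q$:
\begin{gather}
|\Im\log Q|\leq Cq,\qquad|\Im(\log Q+2wS_{xy})|\leq C(|S_{xy}|^2+|S_{xx}S_{yy}|),\label{eq:Q1}\\
|\Im(\log Q+2wS_{xy}+w^2S_{xy}^2+w^2S_{xx}S_{yy})|\leq C(|S_{xy}|^3+|S_{xx}S_{yy}|^{3/2}).\label{eq:Q2}
\end{gather}
Define $Y_m=-2\D(wS_{xy}-\E_mwS_{xy})$. The subtracted mean is $O(1/m)$ by \eqref{eq:averages}.

\emph{Part (b).} By \eqref{eq:cauchy}, \eqref{eq:Q2}, \eqref{eq:averages} and $\sum|S_{ab}|^3\leq m\sqrt I$,
\[
|\E_m\xi_m|\leq\frac Cm\oint\Bigl(|s|+|\sigma|+\sqrt I+\frac{1+|t|^2+\Delta^{3/2}}{\sqrt m}\Bigr),
\]
where both arguments of $\sigma$ are equal. By \eqref{eq:Q1},
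\[
\E_m\bigl(|\xi_m-Y_m|^2+|Y_m|^4\bigr)\leq C\oint\Bigl(\frac Im+\frac{1+\Delta^2}{m^2}\Bigr).
\]
Now apply Lemma \ref{lem:flow}.

\emph{Part (c).} Up to errors $O((1+\Delta+\Delta')/m^2)$,
\[
\E_m[wS_{xy}\overline{w'S'_{xy}}]=\frac\rho m\E w\bar w',\qquad\E_m[wS_{xy}w'S'_{xy}]=\frac\sigma m\E ww'.
\]
By \eqref{eq:rhostar}, $\rho\,\E w\bar w'=\rho_*+O(|\rho-\rho_*|+p)$. We use Lemmas \ref{lem:flow} and \ref{lem:rho1} and Cauchy's estimate in both variables. As $4/m=2\delta_m$, we obtain (c) with $\beta=1$.

\emph{Part (a).} We may assume $m<M$, since $X_M=0$. The function $\Phi_{\mc C_m}$ depends on $z$ only through the $w_e$, so its derivative is a sum over the edges present. The term of the last edge is
\[
\chi=il\,w\partial_w\log Q=-il\tr T(1-T)^{-1}.
\]
Put $\ell=\log(4/\eta_z)$. Expanding when $q\leq1/4$, and applying Lemma \ref{lem:length} to the two eigenvalues of $T$ otherwise, we get
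\[
\E_l|\chi|\lesssim\ell q,\qquad\E_l|\chi+2ilwS_{xy}|\lesssim\ell(|S_{xy}|^2+|S_{xx}S_{yy}|).
\]
Hence $\|\E_{m+2}\chi\|_2\lesssim\ell/m$. As $|\xi_{m+2}|\leq C\oint q$, also $\E|\chi\xi_{m+2}|\lesssim\ell/m$. By exchangeability and $X_m=X_{m+2}+\xi_{m+2}$,
\[
\E|X_m|^2=\eta_z\frac{M-m}2\,\E\bigl[(\E_{m+2}\chi)\bar X_{m+2}+\chi\bar\xi_{m+2}\bigr]\lesssim\frac{\eta_z\ell}p\bigl(1+\|X_m\|_2\bigr).
\]
For $p\geq\eta_z^{3/4}$ this gives $\|X_m\|_2\lesssim\eta_z^{1/10}$.

\emph{Part (d).} Since $|\xi_m|\leq C\oint\|S\|_\HS$, it suffices to prove
\begin{align}\label{eq:late}
\E\|S_m\|_\HS^2\lesssim m^2(M\eta_z)^{-1/4}.
\end{align}
This is trivial for $m>(M\eta_z)^{1/4}$. Otherwise let $m_2\geq m$ be the largest index not exceeding $(M\eta_z)^{1/4}$. By \eqref{eq:ward} with $z'=z$ and exchangeability, each step between $m_2$ and $m$ has $\E\|\psi_{\mc E}\|_\HS^2\leq Cm_2/(M\eta_z)$. By \eqref{eq:close}, $S_m$ therefore differs from the restriction of $S_{m_2}$ to $\mc C_m$ by a matrix whose mean squared Hilbert--Schmidt norm is at most $Cm_2^3/(M\eta_z)$. Given $\mc F_{m_2}$, the set $\mc C_m$ is a uniform subset of $\mc C_{m_2}$. The mean squared norm of the restriction is thus at most $(m/m_2)\E\Delta_{m_2}+m^2/m_2$. This proves \eqref{eq:late}.
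\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Model 1 is the configuration model conditioned on the event $\mc S$ that the graph is simple, and $\PP(\mc S)\geq c$ \cite{Bollobas}. Because $\|\Lt\|_2\leq C$, we may assume that $\theta$ is small. Take $m_1$ and $Z$ from Lemma \ref{lem:reduction}, and put $p_1=m_1/M\leq C\eta^{3/4}$.

Let $\mc S_1\supset\mc S$ be the event that the graph present at index $m_1$ is simple. A given edge is a loop or is parallel to another edge with probability $O(1/M)$, so $\PP(\mc S_1\setminus\mc S)\leq Cp_1$. As $\mc S_1\in\mc F_{m_1}$, conditioning on $\mc S_1$ preserves the martingale property and the conditional moments of the $Z_m$. Hence \eqref{eq:reduction} holds under this conditioning, with a larger constant. By \eqref{eq:rosenthal}, $\E Z^4\leq C$. Passing from $\mc S_1$ to $\mc S$ therefore changes the distribution function of $Z$ by $O(p_1)$ and its first two moments by $O(\sqrt{p_1})$. Also $\E[|\Lt-Z|^2\mid\mc S]\leq C\theta^c$. Now \eqref{eq:thm1} follows as in \eqref{eq:conclusion}.

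For \eqref{eq:unshifted}, write $N^{-1/2}(L-\E L)=L_1+L_2$, where $L_1$ is the centred contribution of the edges present at index $m_1$. Then $\E L_1^4\leq C$, $\E L_2^2\leq Cp_1$ and $\E[ZL_11_{\mc S_1}]=0$. By H\"older's inequality, the correlation of $\Lt$ and $L$ given $\mc S$ is $O(\theta^c)$. The lengths are independent of $\mc S$, and $\Var L=\frac{Nd}2\Var\mu$. This gives \eqref{eq:unshifted}.
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{s:proof2}

Here we cut the directed edges that lead from a set $A$ of vertices to a set $B$. Haar invariance then splits $S$ into blocks within which all entries have the same law, and almost every block contains exactly one diagonal entry. This symmetry takes the place of Lemmas \ref{lem:step} and \ref{lem:flow}.

The channels are the $M=N(N+1)$ directed edges $(u,v)$, with tail $u$ and head $v$. The matrix $W$ is diagonal, and $\Sigma$ maps the edges with head $v$ to those with tail $v$ by the transpose of $U^{(v)}$. For sets of vertices $A,B$ of sizes $a,b$, put
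\[
\mc C(A,B)=\{(u,v)\in A\times B:u\neq v\},\qquad m=ab.
\]
Start from $A=B=V$. At each step remove a uniformly random vertex from $A$ if $a=b$, and from $B$ if $b=a+1$. These choices are independent of $\Sigma$. At each stage $A$ and $B$ are independent uniform subsets, and $\delta_m=1/b$. Let $\mc F_m$ be generated by the choices made so far and by $\Sigma_{\mc{II}}$. We put $\rho=m^{-1}\tr SS'^*$ and, for $e\notin\mc C$, $P_e=\psi_e\psi_e'^*$. Throughout this section $0<\eta_z,\eta_{z'}\leq2$.

Let $S^{uv}$ be the block of $S$ whose rows have tail $u$ and whose columns have head $v$. For each $u$ we may rotate the cut rows of $\Sigma$ with tail $u$ by a unitary $\mathsf L_u$. For each $v$ we may rotate the cut columns with head $v$ by a unitary $\mathsf R_v$. These operations preserve $\Sigma_{\mc{II}}$ and the law of $\Sigma$. Hence, given the cut set and $\Sigma_{\mc{II}}$, the law of the function $S(\cdot)$ is invariant under
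\begin{align}\label{eq:invariance}
S^{uv}\mapsto\mathsf L_uS^{uv}\mathsf R_v.
\end{align}

\begin{lemma}\label{lem:phase}
Let $\mc C$ be a deterministic set of channels.
\begin{enumerate}[(i)]
\item Let $e\in\mc C$, and let $S^+$ be the scattering matrix of $\mc C\sqcup\mc J$. Then
\[
\E\|S_{e\cdot}-S^+_{e\mc C}\|^2\leq\E\|S^+_{e\mc J}\|^2,\qquad\E\|S_{e\cdot}\|^2\leq\E\|S^+_{e\cdot}\|^2.
\]
\item Let $e\notin\mc C$, and let $\hat S$ be the scattering matrix of $\mc C\cup\{e\}$. Let $\E_\phi$ be the average over multiplication of row $e$ of $\Sigma$ by a uniform phase. Then
\[
\E_\phi|P_e|\leq1,\qquad\E_\phi P_e=(\hat S\hat S'^*)_{ee}+O(|\hat S_{ee}\hat S'_{ee}|).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Multiply the rows $\mc J$ of $\Sigma$ by a common uniform phase $e^{i\phi}$, which preserves its law. By \eqref{eq:close}, $S_{e\cdot}-S^+_{e\mc C}$ becomes $\sum_{n\geq0}e^{i(n+1)\phi}S^+_{e\mc J}W_{\mc J}T^nF$. This has mean zero in $\phi$, and mean square at most $\|S^+_{e\mc J}\|^2$ by \eqref{eq:telescope}. Both claims follow.

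(ii) Here $\psi_e=e^{i\phi}\hat S_{e\mc C}/(1-e^{i\phi}w_e\hat S_{ee})$, so
\[
\E_\phi P_e=\frac{(\hat S\hat S'^*)_{ee}-\hat S_{ee}\overline{\hat S'_{ee}}}{1-w_e\bar w_e'\hat S_{ee}\overline{\hat S'_{ee}}}.
\]
For $z=z'$ this is at most $1$, and Cauchy--Schwarz gives the first claim. The second follows from the formula if $|\hat S_{ee}\hat S'_{ee}|\leq1/2$, and from the first claim otherwise.
\end{proof}

\begin{lemma}\label{lem:rho2}
We have $\|\rho-\rho_*\|_2\leq C\nu(p^{1/4}+m^{-1/8})$.
\end{lemma}

\begin{proof}
We may assume $a\geq2$ and $b\leq N/2$. Put $\omega=b^{-1/2}+b/N$. The sum over all channels $D=\sum_e(1-w_e\bar w_e')$ satisfies the hypotheses of \eqref{eq:D}. Let $f$ be the complex conjugate of $m^{-1}\tr SS'^*-m/(m+D)$. For an array $\varphi=(\varphi_{uv})$ with $|\varphi_{uv}|\leq1$ and $\varphi_{uu}=0$, define
\[
\langle\varphi\rangle=\frac1M\E\sum_{e\notin\mc C}\varphi_eP_ef,\qquad\varphi_u=\frac1N\sum_v\varphi_{uv}.
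\]

Let $A^+,B^+$ be independent uniform sets of sizes $a+1,b+1$. Choose $u\in A^+$ and $v\in B^+$ uniformly, and realise $A,B$ as $A^+\setminus\{u\}$ and $B^+\setminus\{v\}$. Let $S^+$ be the scattering matrix of $\mc C^+=\mc C(A^+,B^+)$, and define $f^+$ as $f$ with $S^+$ in place of $S$. Let $r_u$ be the average of $(S^+S'^{+*})_{ee}$ over the edges $e\in\mc C^+$ with tail $u$. We claim that
\begin{align}\label{eq:claim}
\langle\varphi\rangle=\E[\varphi_ur_uf^+]+O(\omega).
\end{align}

The triple $(A,B,(u,v))$ is within $O(b/N)$ in total variation of the triple in which $(u,v)$ is an independent uniform channel. For fixed $A,B,e$ we have $\E|P_e|\leq1$. Hence $\langle\varphi\rangle=\E[\varphi_eP_ef]+O(\omega)$ with $e=(u,v)$, where we discard the event $u=v$. Let $\hat S$ and $\hat f$ correspond to the cut set $\mc C\cup\{e\}$. By the rank bound after \eqref{eq:close}, $f$, $\hat f$ and $f^+$ differ by $O(1/b)$. Since $\hat f$ does not depend on the phase of row $e$, Lemma \ref{lem:phase}(ii) gives
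\begin{align}\label{eq:claim1}
\langle\varphi\rangle=\E[\varphi_e(\hat S\hat S'^*)_{ee}f^+]+O\bigl(\omega+\E|\hat S_{ee}\hat S'_{ee}|\bigr).
\end{align}

Every channel in $\mc C^+\setminus\mc C$ has tail $u$ or head $v$. By the right invariance in \eqref{eq:invariance}, row $e$ of $S^+$ has mean squared norm at most $1/a$ on the columns with tail $u$. By the left invariance, its mean squared norm on the columns with head $v$ is at most $b^{-1}\E\|(S^+)^{uv}\|_\HS^2$. This is at most $1/b$, because $v$ is uniform in $B^+$ and $\sum_{v\in B^+}\|(S^+)^{uv}\|^2_\HS\leq b+1$. By Lemma \ref{lem:phase}(i), rows $e$ of $\hat S$ and $S^+$ therefore differ by $O(b^{-1/2})$ in $L^2$, and $\E|\hat S_{ee}|^2\leq C/b$. So we may replace $\hat S$ by $S^+$ in \eqref{eq:claim1}. By left invariance we may then replace $(S^+S'^{+*})_{ee}$ by $r_u$. Only $\varphi_{uv}$ now depends on $v$. Its average over the random set $B^+$ is $\varphi_u+O(b^{-1/2})$ in $L^2$. This proves \eqref{eq:claim}.

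Now take $\varphi_e=(1-w_e\bar w'_e)/(l_+|\tau|)$, and define the arrays $\varphi^{(1)}_{uv}=\varphi_u$ and $\varphi^{(2)}_{uv}=\varphi_v$ for $u\neq v$. By \eqref{eq:claim}, $\langle\varphi\rangle=\langle\varphi^{(1)}\rangle+O(\omega)$. We next apply unitarity at a single vertex $u$ in \eqref{eq:wave}. Up to $O(1)$ for each cut edge at $u$, the sum of $P_e$ over uncut edges leaving $u$ equals the sum of $w_e\bar w_e'P_e$ over uncut edges entering $u$. By \eqref{eq:ward} at $(z,z)$ and at $(z',z')$,
\[
\sum_{e\notin\mc C}|1-w_e\bar w'_e||P_e|\leq|\tau|\sum_{e\notin\mc C}l_e\bigl(\|\psi_e\|^2+\|\psi'_e\|^2\bigr)\leq C\nu m.
\]
Multiplying the identity at $u$ by $\varphi_u$ and summing over $u$ gives $\langle\varphi^{(1)}\rangle=\langle\varphi^{(2)}\rangle+O(\nu p)$. All row averages of $\varphi^{(2)}$ equal $D/(Ml_+|\tau|)+O(1/N)$. Moreover $\E[r_uf^+]=\E[\rho f]+O(1/b)$, by averaging over $u\in A^+$ and using the rank bound. Another application of \eqref{eq:claim} yields
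\[
Ml_+|\tau|\langle\varphi\rangle=D\,\E[\rho f]+O(M|\tau|\nu\omega).
\]
By \eqref{eq:ward} and $|\mc C|=m+O(b)$, the left side is $m\E[(1-\rho)f]+O(b)$. Therefore
\[
|m+D|\,\E|f|^2\leq C(b+M|\tau|\nu\omega).
\]
As $|m+D|\geq\max(m,cM\Im\tau)$, we get $\E|f|^2\leq C\nu^2\omega$. The lemma follows from \eqref{eq:D}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop} for Model 2]
We describe a step that removes a vertex $u$ from $A$. For a step that removes a vertex from $B$, transpose $S$ and exchange heads and tails. The set $\mc E$ consists of the $k=|B\setminus\{u\}|$ cut edges with tail $u$. We have $\xi_m=\D\tr\log(1-T)$, and we define $Y_m=-\D\tr T$.

By \eqref{eq:invariance}, in conditional expectations we may replace $T$ by $\mathsf LH$. Here $\mathsf L$ is Haar-distributed in $\mathrm U(k)$, the columns of $H$ are $w_{uv}S^{uv}g_v$ for $v\in B\setminus\{u\}$, and $g_v$ is a uniform unit vector of dimension $|A\setminus\{v\}|$. The $g_v$ and $\mathsf L$ are independent of each other and of $S$. Averaging over the phase of $\mathsf L$ gives
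\[
\E_m\xi_m=\E_mY_m=\E_mY_mY_m'=0.
\]
For bounded $m$ the other claims in (b) and (c) are trivial, so in those parts we assume $a\geq4$.

\emph{Part (b).} Given $S$ and $u$, the variable $\|H\|_\HS^2$ is a sum of independent terms in $[0,1]$ with total mean at most $k/(a-1)\leq C$. All its moments are therefore bounded. The Weingarten formula \cite{CS} writes a Haar moment of bidegree $(r,r)$, for $r\leq k$, as a sum over pairs of permutations with coefficients $O_r(k^{-r})$. In the following expectations the resulting contractions are products of traces of alternating words in $H$ and $H^*$, so for $r\leq3$,
\begin{gather*}
\E_{\mathsf L}|\tr(\mathsf LH)^r|^2\leq Ck^{-r}\|H\|_\HS^{2r},\qquad\E_{\mathsf L}|\tr\mathsf LH|^4\leq Ck^{-2}\|H\|_\HS^4,\\
\E_{\mathsf L}\|H\mathsf LH\|_\HS^4\leq Ck^{-2}\|H\|_\HS^8.
\end{gather*}
For $|\zeta|<1$ we have $|\Im(\log(1-\zeta)+\zeta+\zeta^2/2+\zeta^3/3)|\leq C|\zeta|^4$. By Schur's inequality, the eigenvalues of $\mathsf LH$ satisfy $\sum|\zeta_i|^4\leq\|H\mathsf LH\|_\HS^2$. With \eqref{eq:cauchy} we obtain
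\begin{align}\label{eq:b2}
\E|\xi_m-Y_m|^2+\E|Y_m|^4\leq Ck^{-2}\leq C\delta_mm^{-1/2}.
\end{align}

\emph{Part (c).} Averaging over $\mathsf L$, the $g_v$ and $u$ gives
\begin{align}\label{eq:cov2}
\E_m[\tr T\,\overline{\tr T'}]=\delta_m\E_m\sum_{(u,v)\in\mc C}\frac{w_{uv}\bar w'_{uv}\tr S^{uv}(S'^{uv})^*}{|A\setminus\{v\}|\,|B\setminus\{u\}|}.
\end{align}
The only blocks missing from this sum are the $S^{uu}$ with $u\in A\cap B$, and each has $\|S^{uu}\|_\HS^2\leq b$. The sum therefore equals
\[
\rho+O\Bigl(\frac{1+|A\cap B|}a+|\tau|\bigl(\rho(z,z)+\rho(z',z')\bigr)\Bigr).
\]
The variable $|A\cap B|/a$ is at most $1$ and has mean $b/(N+1)\leq C\sqrt p$. By Lemma \ref{lem:rho2} and \eqref{eq:rhostar}, the sum is $\rho_*+O(\nu(p^c+m^{-c}))$ in $L^2$. Cauchy's estimate in both variables gives (c) with $\beta=2$.

\emph{Part (a).} Apply $\eta_z\eta_{z'}\partial_z\partial_{\bar z'}$ to \eqref{eq:ward} and set $z'=z$. Cauchy's estimate and $\E|P_e|\leq1$ give $\E\|\D S\|_\HS^2\leq CM\eta_z$. Applying the same operator to \eqref{eq:cov2}, we find
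\[
\E|Y_m|^2\leq\frac{C\delta_m}m\E\bigl(\|\D S\|_\HS^2+\eta_z^2\|S\|_\HS^2\bigr)\leq C\delta_m\frac{\eta_z}p.
\]
The $\xi_j$ are martingale differences, and $X_m=\sum_{j>m}\xi_j$. With \eqref{eq:b2} this gives $\E|X_m|^2\leq C(\eta_z/p+m^{-1/2})$.

\emph{Part (d).} We have $|\xi_m|\leq C\sqrt k\oint\|S\|_\HS$, so it suffices to prove $\E\|S_m\|_\HS^2\leq Cm^2(M\eta_z)^{-c}$. This is trivial if $m>(M\eta_z)^{1/2}$. Otherwise let $m_2\geq m$ be the largest index not exceeding $(M\eta_z)^{1/2}$. Each edge of $\mc C_{m_2}$ remains in $\mc C_m$ with probability $m/m_2$. By Lemma \ref{lem:phase}(i) and Lemma \ref{lem:rho2},
\[
\E\|S_m\|_\HS^2\leq m\,\E\rho_{m_2}(z,z)\leq Cm(M\eta_z)^{-c}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
For real $\lambda$ we have $W(\lambda+z)=W(\lambda)W(z)$, and $\Sigma W(\lambda)$ has the same law as $\Sigma$. The law of $\mc L$ therefore does not depend on $\lambda$, and we may take $\lambda=\lambda_0=1$. Since $L$ is deterministic, \eqref{eq:thm2} is the same as \eqref{eq:conclusion}.
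\end{proof}

\section{Further Remarks}\label{s:remarks}

\subsection{The range of scales}
The condition $|E|\eta\to\infty$ cannot be dropped from the central limit theorems. If $h\geq0$, then $\Lt\geq-2\eta L\hat h(0)\geq-C|E|\eta$, which rules out a non-degenerate Gaussian limit when $|E|\eta$ stays bounded. We have not optimised the exponent $c$. At large scales, where the variance estimates of \cite{MO} are effective, their error terms can be smaller than ours.

\subsection{The hypotheses of Model 1}
Condition \eqref{eq:c0} excludes the case in which every $U^{(v)}$ is a permutation matrix, when the graph decouples into circles. The random labelling of the edges at each vertex makes the pairing of half-edges uniform. We do not treat labellings that are prescribed as a function of the graph. The vanishing of the diagonal provides the initial condition $\Delta=t=0$ in Lemma \ref{lem:flow}. For Kirchhoff conditions $\Delta$ starts at order $M$, and the proof does not apply.

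\end{document}
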